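\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amssymb,amsthm}

\newcommand{\LCS}{\operatorname{LCS}}
\newcommand{\SHIFT}{\operatorname{SHIFT}}
\DeclareMathOperator{\Span}{span}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\Pr}{\mathbf{Pr}}
\newcommand{\eqdef}{\coloneqq}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}

\title{Longest common subsequences of overlapping words,\\ with and without noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two subwords of length $n$ of a uniformly random word overlap in $\ell$
positions. We prove that their longest common subsequence has length
$\max(\ell,\E[L_n]+O(\sqrt n))$ in probability, where $L_n$ is the
corresponding length for independent words. This was conjectured by Bukh and
Hogenson. The error has Gaussian tails, uniformly in the overlap and in the
size of the alphabet. We also allow independent substitution errors in the
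overlap, provided that the words remain uniform and that two fully overlapping
noisy words have a larger LCS constant than two independent ones. For each
such noise law, we determine the length to within $O(\sqrt n)$ as the maximum
of two linear functions of $n$ and $\ell$.
\end{abstract}

\section{Introduction}
We consider \emph{words} over the alphabet $[k]=\{1,\dots,k\}$, where $k\ge2$.
The symbol of a word $W$ in position $i$ is $W[i]$, and $W[a,b)$ is the
\emph{subword} $W[a]\dotsm W[b-1]$. A \emph{common subsequence} of $V$ and $W$
is a word that can be reached from each of them by deletions, and $\LCS(V,W)$
is the greatest length of such a word.

Let $L_n$ be the LCS length of two independent uniform words of length $n$.
Chv\'atal and Sankoff~\cite{CS} showed that $\E[L_n]/n$ tends to a constant
$\gamma_k$. Alexander~\cite{Alexander} proved that
$0\le\gamma_kn-\E[L_n]=O(\sqrt{n\log n})$; see also~\cite{LMT}. Kiwi, Loebl
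and Matou\v{s}ek~\cite{KLM} proved that $\gamma_k\sim2/\sqrt k$ as
$k\to\infty$.

Our subject is a pair of words cut from a single uniformly random word $Z$.
For $0\le s\le n$ put
\[
\SHIFT(n,k,s)\eqdef\LCS\bigl(Z[0,n),Z[s,n+s)\bigr),\qquad \ell\eqdef n-s.
\]
We call $s$ the \emph{shift} and $\ell$ the \emph{overlap}. Always
$\SHIFT(n,k,s)\ge\ell$, and the inequality may be strict. For instance,
$Z=\textsf{abacba}$ with $n=4$ and $s=2$ gives the words \textsf{abac} and
\textsf{acba}. They overlap in \textsf{ac}, but both contain \textsf{aba}.

Such pairs model reads in DNA assembly. In that setting Ganguly, Mossel and
R\'acz~\cite{GMR} observed a phase transition in simulations of the edit
distance: a long overlap determines the distance, whereas a short one has no
visible effect. They proved the first half of this picture for shifts up to a
small multiple of $n$. Bukh and Hogenson~\cite{BH} established the transition
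for the LCS, with an error of order $n^{3/4}\sqrt{\log n}$, and conjectured
that
\begin{equation}\label{conj}
\SHIFT(n,k,s)=\max\bigl(\ell,\ \E[L_n]+O(\sqrt n)\bigr)
\end{equation}
with high probability. We prove~\eqref{conj}, with $O(\sqrt n)$ understood as
a bound in probability. Since real reads contain errors, we then treat
overlaps that are only approximate copies of each other.

\section{Results}
The first two theorems hold for all $k\ge2$, $n\ge1$, $0\le s\le n$ and
$t\ge0$. In particular, the alphabet may grow with $n$.

\begin{thm}\label{upper}
There are absolute constants $C,c>0$ such that
\[
\Pr\bigl[\SHIFT(n,k,s)>\max(\ell,\E[L_n]+t)\bigr]
\le C\exp\Bigl(-\frac{ct^2}{\gamma_kn+t}\Bigr).
\]
\end{thm}

\begin{thm}\label{lower}
There are absolute constants $C,c>0$ such that
\[
\Pr\bigl[\SHIFT(n,k,s)<\gamma_kn-t\bigr]
\le C\exp\Bigl(-\frac{ct^2}{\gamma_kn}\Bigr).
\]
\end{thm}

As $\E[L_n]\le\gamma_kn$, either centering can be used in either theorem. Only
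$t\le n$ matters, so both probabilities are at most $C\exp(-ct^2/2n)$. This
gives~\eqref{conj}. When $\gamma_kn\ge1$, the error is in fact
$O(\sqrt{\gamma_kn})=O(k^{-1/4}\sqrt n)$, and the probability that the overlap
is itself an LCS rises from near $0$ to near $1$ within the window
$\ell=\gamma_kn+O(\sqrt{\gamma_kn})$.

For comparison, the lower tail bound in~\cite{BH} requires
$t\ge5n^{3/4}\sqrt{\log n}$, and its proof gives $\exp(-c_kt^2/n^{3/2})$. The
upper tail bound there is centered at $\gamma_kn$, and its constants depend
on~$k$.\footnote{We refer to the arXiv version of~\cite{BH}. Its upper tail
bound is stated for $t\ge6\sqrt n$, but the union bound over partitions in the
proof needs $t$ to be at least of order $\sqrt{n\log n}$. Its lower tail
exponent is printed as $t^2/n^{3/4}$. That cannot hold for $t$ of order $n$,
since every outcome has probability at least $k^{-2n}$.}

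To introduce noise, let $\mu$ be a probability distribution on $[k]^2$ with
uniform marginals, and let the pairs $(X[i],Y[i])$ be independent with law
$\mu$. Define
\[
\SHIFT_\mu(n,k,s)\eqdef\LCS\bigl(X[0,n),Y[s,n+s)\bigr),\qquad
\gamma_\mu\eqdef\lim_{n\to\infty}\frac{\E[\SHIFT_\mu(n,k,0)]}{n}.
\]
The limit exists by superadditivity. (See~\cite{LMV} for the optimal
alignments of related words with no shift.) We assume that
$\gamma_\mu>\gamma_k$, which holds, for example, if
$\Pr[X[0]=Y[0]]>\gamma_k$.

For $x,y\ge0$, let $\Gamma(x,y)$ be the limit of $1/n$ times the expected LCS
length of \emph{independent} uniform words of lengths $\lfloor xn\rfloor$ and
$\lfloor yn\rfloor$. Put
\[
\kappa\eqdef\max_{a\ge0}\bigl(\Gamma(1+a,a)-\gamma_\mu a\bigr).
\]
We have $\Gamma(1,0)=0$ and, by~\eqref{gammabound} below,
$\Gamma(1+a,a)\le\gamma_k(a+1/2)$. Hence the maximum is attained, and
$0\le2\kappa<\gamma_k$.

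\begin{thm}\label{noisy}
Suppose that $\mu$ has uniform marginals and $\gamma_\mu>\gamma_k$. There are
$C,c>0$, depending only on $\mu$, such that for all $n\ge1$, $0\le s\le n$ and
$t\ge0$,
\[
\Pr\Bigl[\bigl|\SHIFT_\mu(n,k,s)-\max(\gamma_kn,\ \gamma_\mu\ell+2\kappa s)\bigr|>t\Bigr]
\le C\exp(-ct^2/n).
\]
\end{thm}

The transition therefore occurs at
$\ell/n=(\gamma_k-2\kappa)/(\gamma_\mu-2\kappa)$. Without noise,
$\gamma_\mu=1$ and $\kappa=0$. In general, greedy embedding shows that
$\Gamma(k,1)=1$, so $a=1/(k-1)$ gives $\kappa\ge(1-\gamma_\mu)/(k-1)$. Thus,
when $\gamma_k<\gamma_\mu<1$, the natural guess
$\max(\gamma_kn,\gamma_\mu\ell)$ is wrong: the overlap becomes visible
strictly before $\ell/n$ reaches $\gamma_k/\gamma_\mu$.

The three theorems bound the error from above. We do not prove matching lower
bounds on the fluctuations.

From~\cite{BH} we take the classification of alignments by their least span,
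the use of greedy embedding for small spans, and the cutting into blocks whose
two words are independent. A union bound over all positions of the cuts loses
a factor of $\sqrt{\log n}$. We avoid this loss by handling a whole window of
positions with one maximal inequality.

\section{Tools}
We abbreviate $\gamma=\gamma_k$. Until Section~\ref{secnoisy}, the letters $C$
and $c$ denote positive absolute constants that may change from line to line.

Let $X,Y$ be words indexed by $\mathbb Z$. An \emph{alignment} is a sequence
of pairs $(i,j)$, called \emph{edges}, that increases strictly in both
coordinates. It is \emph{valid} if $X[i]=Y[j]$ for all its edges. For lattice
points $u=(x,y)\le v=(x',y')$, ordered coordinatewise, put
\[
T(u,v)\eqdef\LCS\bigl(X[x,x'),Y[y,y')\bigr).
\]
A \emph{path} takes steps $(1,0)$, $(0,1)$ and $(1,1)$, where the diagonal
step from $(i,j)$ is allowed only if $X[i]=Y[j]$. Then $T(u,v)$ is the largest
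number of diagonal steps on a path from $u$ to $v$. A path attaining it is
\emph{optimal}. We write $|(x,y)|=|x|+|y|$ and $\Span(x,y)=y-x$.

Let $f(z)\eqdef\E[T(0,z)]$ for independent uniform $X$ and $Y$. This function
is superadditive, symmetric, nondecreasing and $1$-Lipschitz in each
coordinate. The same holds for $\Gamma$, which is also homogeneous and hence
concave. Consequently
\begin{equation}\label{gammabound}
f(x,y)\le\Gamma(x,y)\le\min\bigl(x,\ y,\ \gamma(x+y)/2\bigr).
\end{equation}
We also use
\begin{equation}\label{crude}
1/\sqrt k\le\gamma\le0.95 .
\end{equation}
The lower bound is from~\cite{Deken}, and is the one used in~\cite{BH}. The
upper bound holds because $\Pr[L_n\ge m]\le\binom nm^22^{-m}$, which tends to
$0$ for $m=\lceil0.95n\rceil$.

\begin{lem}\label{conc}
Suppose that each symbol of $X$ and $Y$ is a function of one member of a
family of independent random variables, and that each member is used for at
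most one symbol of each word. Let $F$ be the largest size of a valid alignment
whose edges lie in a given finite set. Then
\[
\E\bigl[e^{\theta(F-\E[F])}\bigr]\le\exp\bigl(2\theta^2\E[F]\bigr)
\qquad\text{for }|\theta|\le1/2 .
\]
For $t>0$, each of the events $F\ge\E[F]+t$ and $F\le\E[F]-t$ has probability
at most $\exp\bigl(-t^2/(8\E[F]+4t)\bigr)$.
\end{lem}
\begin{proof}
Boucheron, Lugosi and Massart~\cite{BLM} proved the following. Let $H\ge0$ be
a function of independent variables, and let $H_i$ be a function of all but
the $i$th of them. If $0\le H-H_i\le1$ and $\sum_i(H-H_i)\le H$, then
$\log\E[e^{\lambda(H-\E[H])}]\le(e^\lambda-\lambda-1)\E[H]$ for all real
$\lambda$.

Define $F_i$ like $F$, but forbid the edges that involve the $i$th variable.
Then $F-F_i$ is nonnegative, and is at most the number of such edges in a
fixed optimal alignment. So $F-F_i\le2$ and $\sum_i(F-F_i)\le2F$. Apply the
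quoted result to $H=F/2$, and use $e^\lambda-\lambda-1\le\lambda^2$ for
$|\lambda|\le1$. The tail bounds follow from Markov's inequality with
$\theta=\pm t/(4\E[F]+2t)$.
\end{proof}

The next lemma comes from the standard Monge property of the LCS
(see~\cite{Tiskin}).

\begin{lem}\label{concave}
For each $x$, the sequence $y\mapsto f(x,y)$ is concave.
\end{lem}
\begin{proof}
Let $y\ge1$. A path from $(0,0)$ to $(x,y+1)$ and a path from $(0,1)$ to
$(x,y)$ share a vertex. Exchanging their parts after that vertex gives paths
from $(0,0)$ to $(x,y)$ and from $(0,1)$ to $(x,y+1)$. Starting with optimal
paths and taking expectations, we get $f(x,y+1)+f(x,y-1)\le2f(x,y)$.
\end{proof}

To control paths with variable endpoints, we extend them to fixed endpoints a
little further away. This device is familiar in last passage percolation (see,
for example,~\cite{BSS}). We combine it with Cairoli's iteration of Doob's
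inequality~\cite{Cairoli}.

\begin{lem}\label{maximal}
Let $X,Y$ be independent and uniform. For $u_0\le v_0$ put
\[
\xi(u_0,v_0)\eqdef\max_{u_0\le u\le v\le v_0}
\bigl(f(u-u_0)+T(u,v)+f(v_0-v)\bigr)-f(v_0-u_0).
\]
Then $\E[e^{\theta\xi(u_0,v_0)}]\le256\exp\bigl(2\theta^2f(v_0-u_0)\bigr)$ for
$0\le\theta\le1/2$.
\end{lem}
\begin{proof}
Let $F=T(u_0,v_0)$ and $H=e^{\theta(F-\E[F])/2}$. For $u=(x,y)$ and
$v=(x',y')$, let $\mathcal F_{u,v}$ be the $\sigma$-field generated by
$X[x,x')$ and $Y[y,y')$. We have $F\ge T(u_0,u)+T(u,v)+T(v,v_0)$, and the two
outer terms are independent of $\mathcal F_{u,v}$. Hence
\[
\E[F\mid\mathcal F_{u,v}]\ge f(u-u_0)+T(u,v)+f(v_0-v).
\]
By Jensen's inequality,
$e^{\theta\xi(u_0,v_0)/2}\le\max_{u,v}\E[H\mid\mathcal F_{u,v}]$.

Conditioning on $\mathcal F_{u,v}$ is a composition of four positive
operators. They average out, respectively, the symbols of $X$ before $x$,
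those of $X$ from $x'$ on, those of $Y$ before $y$, and those of $Y$ from $y'$
on. As its parameter varies, each operator runs through the conditional
expectations of a filtration. By Doob's inequality, the associated maximal
operator has norm at most $2$ on $L^2$. The maximum above is bounded by the
composition of these four maximal operators applied to $H$, so its $L^2$ norm
is at most $16\|H\|_2$. Lemma~\ref{conc} bounds $\|H\|_2^2$.
\end{proof}

We now bound the gain from choosing the cuts between blocks optimally. The
blocks may depend on each other in any way.

\begin{lem}\label{split}
Let $b=(p,q)$ be a lattice point with $\rho\eqdef\sqrt{\Gamma(b)}\ge2$. Let
$G\ge0$ satisfy $\Gamma(z)-f(z)\le G\sqrt{\Gamma(z)}$ for all lattice points
$z\ge0$ with $|z|\le100|b|$. Let $K\ge2$, and for $1\le i\le K$ let
$(X^i,Y^i)$ be a pair of independent uniform words, the $K$ pairs being
coupled arbitrarily. Put
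\[
S\eqdef\max_{0=y_0\le\dots\le y_K=98Kq}\
\sum_{i=1}^K\LCS\bigl(X^i[0,98p),Y^i[y_{i-1},y_i)\bigr).
\]
Then, with $C_K$ depending only on $K$,
\[
\E[S]\le Kf(100b)-2K\rho^2+2KG\rho+C_K\rho\log(G+2).
\]
\end{lem}
\begin{proof}
The function $Q(r)=2\Gamma(b)-\Gamma(p,q+r)-\Gamma(p,q-r)$ on $[-q,q]$ is even
and convex, and $Q(0)=0$. Let $w$ be the largest integer in $[0,q]$ with
$Q(w)\le\rho$, and let $h=2w+1$. For integers $|r|\le w$, the hypothesis on
$G$ and the concavity of $\sqrt\Gamma$ give
\begin{equation}\label{pair}
f(p,q+r)+f(p,q-r)\ge2\rho^2-\rho-2G\rho .
\end{equation}

Given the cuts, write $y_i=98qi+hj_i+r_i$ with integers $j_i$ and
$|r_i|\le w$. Then $j_0=j_K=r_0=r_K=0$. Apply Lemma~\ref{maximal} to the $i$th
pair of words, with corners
\[
u_0=(-p,\ y_{i-1}-r_{i-1}-q),\qquad v_0=(99p,\ y_i-r_i+q).
\]
These depend only on the vector $j=(j_i)$, so we denote the resulting variable
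by $\xi_i(j)$. Their difference is
$z_i=\bigl(100p,\,100q+h(j_i-j_{i-1})\bigr)\ge0$, and $\sum_iz_i=100Kb$. The
$i$th summand in $S$ is at most
\[
f(z_i)-f(p,q+r_{i-1})-f(p,q-r_i)+\xi_i(j).
\]
The subtracted terms form $K$ pairs as in~\eqref{pair}, so
\begin{equation}\label{sbound}
S\le\max_j\sum_i\bigl(f(z_i)+\xi_i(j)\bigr)-K(2\rho^2-\rho-2G\rho),
\end{equation}
where $j$ ranges over the vectors that arise from cuts.

Let $J=\max_i|j_i|$. We claim that
\begin{equation}\label{penalty}
\sum_if(z_i)\le Kf(100b)-\rho\,(J/K-100-10KG)_+ .
\end{equation}
Lemma~\ref{concave} gives $\sum_if(z_i)\le Kf(100b)$, so we may assume that
$J\ge100K$. Subtracting $\Gamma(p,q+r)$ from a supporting line at $r=0$ gives
a convex function $\varphi\ge0$ on $[-q,\infty)$ with $\varphi(0)=0$ and
$\varphi(r)+\varphi(-r)=Q(r)$. Put $\tau=hJ/(100K)$. Since $j_0=j_K=0$, one of
the numbers $\tau_i=h(j_i-j_{i-1})/100$ is at least $\tau$ and another is at
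most $-\tau$. In particular $w+1\le h\le\tau\le q$. Hence $Q(w+1)>\rho$, and
convexity gives $Q(\tau)\ge\rho\tau/h$. Therefore
\[
K\Gamma(100b)-\sum_i\Gamma(z_i)=100\sum_i\varphi(\tau_i)\ge100\,Q(\tau)\ge\rho J/K.
\]
As $f\le\Gamma$ and $\Gamma(100b)\le f(100b)+10G\rho$, this
proves~\eqref{penalty}.

Finally, $f(z_i)\le\Gamma(100Kb)=100K\rho^2$. By convexity and
Lemma~\ref{maximal},
\[
\E\Bigl[\exp\Bigl(\frac1{K\rho}\sum_i\xi_i(j)\Bigr)\Bigr]
\le\frac1K\sum_i\E\bigl[e^{\xi_i(j)/\rho}\bigr]\le256e^{200K}.
\]
At most $(2J+1)^{K-1}$ vectors $j$ have a given $J$. So, by Jensen's
inequality, the expectation of
$\max_j\bigl(\sum_i\xi_i(j)-\rho(J/K-100-10KG)_+\bigr)$ is at most
\[
K\rho\log\Bigl(256e^{200K}\sum_{J\ge0}(2J+1)^{K-1}e^{-(J/K-100-10KG)_+/K}\Bigr).
\]
The sum over $J$ is $O_K((G+1)^K)$. Together with \eqref{sbound}
and~\eqref{penalty}, this proves the lemma.
\end{proof}

The logarithm in Alexander's estimate is too costly for our purposes. We need
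the following version, which lets us take $G$ to be an absolute constant.

\begin{lem}\label{rate}
For every lattice point $z\ge0$ we have $f(z)\ge\Gamma(z)-C\sqrt{\Gamma(z)}$.
\end{lem}
\begin{proof}
For $N\ge2$, let $G(N)$ be the maximum of $(\Gamma(z)-f(z))/\sqrt{\Gamma(z)}$
over $|z|\le N$ with $\Gamma(z)>0$.

We start with a rough bound, in the manner of~\cite{Alexander,LMT}. Cutting
the first word in half expresses $T(0,2z)$ as a maximum of at most $2|z|+1$
variables to which Lemma~\ref{conc} applies. Each has mean at most $2f(z)$, by
Lemma~\ref{concave}. Their exponential moments at
$\theta=1/(2+\sqrt{\Gamma(z)})$ give
\[
f(2z)-2f(z)\le C\bigl(1+\sqrt{\Gamma(z)}\bigr)\log(|z|+2).
\]
Since $\Gamma(z)-f(z)=\sum_{i\ge0}2^{-i-1}\bigl(f(2^{i+1}z)-2f(2^iz)\bigr)$,
a bound of the same form holds for $\Gamma(z)-f(z)$. When $\Gamma(z)\le1$, the
ratio defining $G$ is at most $1$. Hence $G(N)\le C\log N$.

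Now let $|z|\le N$ and $G=G(2N)$. Let $b=\lfloor z/100\rfloor$, rounded in
each coordinate, and $\rho=\sqrt{\Gamma(b)}$. Then
$100\rho^2\le\Gamma(z)\le100\rho^2+200$. If $\rho<2$, the ratio for $z$ is at
most $25$. Otherwise apply Lemma~\ref{split} with $K=2$, taking both pairs
from the same two words so that $S=T(0,196b)$. We get
\[
196\rho^2-14G\rho\le f(196b)\le2f(100b)-4\rho^2+4G\rho+C\rho\log(G+2).
\]
Thus $\Gamma(z)-f(z)\le200+9G\rho+C\rho\log(G+2)$. Dividing by
$\sqrt{\Gamma(z)}\ge10\rho$, we conclude that
\[
G(N)\le0.9\,G(2N)+C\log(G(2N)+2)\le0.95\,G(2N)+C'
\]
for an absolute constant $C'$. By the rough bound, $0.95^iG(2^iN)\to0$.
Iterating therefore gives $G(N)\le20C'$.
\end{proof}

\section{Proof of Theorem~\ref{upper}}
Here $X=Y=Z$, where we extend $Z$ to a uniform word indexed by $\mathbb Z$.
Let $V=Z[0,n)$ and $W=Z[s,n+s)$. An edge between $V$ and $W$ is a pair $(i,j)$
with $0\le i<n$ and $s\le j<n+s$.

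A fixed alignment with $m$ edges, all of positive span, is valid with
probability $k^{-m}$. Indeed, if $Z$ is revealed from left to right, each edge
prescribes one new symbol. So the probability that two given subwords of
lengths $x$ and $y$ admit such a valid alignment is at most
\begin{equation}\label{first}
\binom xm\binom ymk^{-m}\le\Bigl(\frac{e^2xy}{km^2}\Bigr)^m.
\end{equation}
For small alphabets we also need a form of the greedy argument of~\cite{BH}.

\begin{lem}\label{greedy}
Fix $j_1<\dots<j_m$ and $N\ge0$. The probability that there are
$0\le i_1<\dots<i_m<N$ with $i_r<j_r$ and $Z[i_r]=Z[j_r]$ for all $r$ is at
most $\Pr[\operatorname{Bin}(N,1/k)\ge m]$.
\end{lem}
\begin{proof}
Start with $r=m$ and scan $i=N-1,\dots,0$. If $i<j_r$, compare $Z[i]$ with
$Z[j_r]$, and decrease $r$ by one if they agree. Stop if $r$ reaches $0$. If
suitable $i_r$ exist, then by downward induction the scan matches each $j_r$
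at a position that is at least $i_r$. So it has $m$ successes. It makes at
most $N$ comparisons, and each succeeds with probability $1/k$ given all the
symbols to the right of the current position.
\end{proof}

By Lemma~\ref{rate}, $\gamma n-\E[L_n]\le C\sqrt{\gamma n}$. After adjusting
the constants, it therefore suffices to prove the theorem with $\gamma n$ in
place of $\E[L_n]$. Call a valid alignment between $V$ and $W$ \emph{long} if
it has more than $\max(\ell,\gamma n+t)$ edges.

Suppose that an alignment of size $m$ contains the edge $(i,j)$. The edges up
to and including $(i,j)$ use only the first $\alpha=j-s+1$ symbols of $W$. The
remaining edges use only the last $\beta=n-1-i$ symbols of $V$. Hence
\begin{equation}\label{count}
m\le\alpha+\beta=\ell+\Span(i,j).
\end{equation}
In particular, every edge of a long alignment has positive span.

If $\max(\ell,\gamma n+t)\ge3\gamma n$, then by \eqref{crude}
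and~\eqref{first} a long alignment exists with probability at most
$(e/3)^{2t}$, which is enough. So assume that $\ell<3\gamma n$ and
$t<2\gamma n$. We may also assume that $\gamma n$ exceeds any given absolute
constant, since otherwise $t$ is bounded and the claim is trivial.

As $\gamma_k\to0$, we can fix $k_0$ such that $3\gamma_k\le1/200$ for
$k\ge k_0$. Let $\varepsilon\le1/200$ be a positive absolute constant, to be
chosen in the second case below. In the first two cases we bound the
probability of a long alignment by $Ce^{-c\gamma n}$. This suffices because
$t<2\gamma n$.

\paragraph{Case: some span is less than $\varepsilon n$, and $k\ge k_0$.}
For an edge of such span, \eqref{count} gives $\alpha+\beta<n/100$. So at
least $m=\lceil\gamma n/2\rceil$ edges join $V$ to the first $n/100$ symbols
of $W$, or at least $m$ edges join the last $n/100$ symbols of $V$ to $W$. By
\eqref{crude} and~\eqref{first}, this has probability at most
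$2(e^2/25)^m\le2e^{-\gamma n/2}$.

\paragraph{Case: some span is less than $\varepsilon n$, and $k<k_0$.}
Since $\gamma_k\ge1/\sqrt k>2/(k+1)$, there is $\eta>0$ such that
$(2+2k\eta)/(k+1)<\gamma_k$ for all $2\le k<k_0$.

Let a long alignment of size $m$ contain an edge $(i,j)$ of span less than
$\varepsilon n$. Let $m_1$ count the edges up to and including $(i,j)$, and
let $m_2=m-m_1$. By~\eqref{count}, fewer than $\varepsilon n$ of the
$\alpha+\beta$ symbols described there are unmatched. Fix $(i,j)$ and the set
of these unmatched positions. There are at most
$n^2\sum_{r\le\varepsilon n}\binom{2n}{r}$ choices, and each determines $m_1$
and $m_2$.

The first $m_1$ edges match a fixed set of positions into the first $n-\beta$
symbols of $V$. If $m_1>(n-\beta)/k+\eta n$, then by Lemma~\ref{greedy} and
Hoeffding's inequality this can be done with probability at most
$e^{-2\eta^2n}$. Reversing $Z$ gives the same bound if
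$m_2>(n-\alpha)/k+\eta n$. One of these two inequalities must hold. Otherwise
\[
m\le\frac{2n-\alpha-\beta}{k}+2\eta n\le\frac{2n-m}{k}+2\eta n,
\]
and so $m<\gamma n$ by the choice of $\eta$. For a sufficiently small
$\varepsilon$, the union bound over the choices gives probability at most
$Ce^{-cn}$.

\paragraph{Case: all spans are at least $\varepsilon n$.}
Let $F$ be the largest size of a valid alignment of this kind. Put
$K=\lceil2/\varepsilon\rceil$, $p=\lceil n/(98K)\rceil$ and $x_i=98pi$. As
$\gamma n$ is large, $98p\le\varepsilon n$ and $\gamma p\ge4$. For
$1\le i\le K$ define
\[
X^i[x]=Z[x_{i-1}+x]\quad\text{for }0\le x<98p,\qquad
Y^i[y]=Z[s+y]\quad\text{for }s+y\ge x_i,
\]
and fill all other positions with fresh uniform symbols. The words $X^i$ and
$Y^i$ use disjoint parts of $Z$, so they are independent and uniform.

An edge of span at least $\varepsilon n$ with first coordinate in
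$[x_{i-1},x_i)$ has second coordinate at least $x_i$. It follows that
$F\le S$, where $S$ is as in Lemma~\ref{split} with $b=(p,p)$. Lemmas
\ref{split} and~\ref{rate} give
\[
\E[F]\le98K\gamma p+C\sqrt{\gamma p}\le\gamma n+C\sqrt{\gamma n}.
\]
By Lemma~\ref{conc}, $\Pr[F>\gamma n+t]\le C\exp\bigl(-ct^2/(\gamma n+t)\bigr)$.
Adding the contributions of the cases completes the proof.\qed

\section{Proof of Theorem~\ref{lower}}\label{seclower}
The probability is zero unless $\ell<\gamma n$ and $t<\gamma n$. In that case
$s\ge n/20$ by~\eqref{crude}. Partition $[0,n)$ into at most $20$ intervals
$[x_{i-1},x_i)$, each of length at most $s$. Then
\[
\SHIFT(n,k,s)\ge F\eqdef\sum_i\LCS\bigl(Z[x_{i-1},x_i),Z[s+x_{i-1},s+x_i)\bigr).
\]
The two words in each summand are independent. Hence
$\gamma n-C\sqrt{\gamma n}\le\E[F]\le\gamma n$ by Lemma~\ref{rate}. The
variable $F$ is the largest size of a valid alignment within a fixed union of
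rectangles, so the lower tail bound of Lemma~\ref{conc} applies and gives the
theorem.\qed

\section{Proof of Theorem~\ref{noisy}}\label{secnoisy}
From now on $T$ refers to the words $X,Y$ with joint law given by $\mu$, while
$f$ and $\Gamma$ still refer to independent words. Constants may depend on
$\mu$. Put
\[
P=(0,s),\qquad P'=(n,n+s),\qquad
\Psi=\max(\gamma n,\ \gamma_\mu\ell+2\kappa s).
\]
Then $\SHIFT_\mu(n,k,s)=T(P,P')$. Both $T(P,P')$ and $\Psi$ lie in $[0,n]$, so
by Lemma~\ref{conc} it suffices to show that $\E[T(P,P')]=\Psi+O(\sqrt n)$ for
large $n$.

Call the rectangle with corners $(x,y)\le(x',y')$ \emph{separated} if
$x'\le y$ or $y'\le x$. Its two words are then independent. We also use the
\emph{reflection} $(x,y)\mapsto(n+s-y,\,n+s-x)$, which exchanges $P$ and $P'$
and preserves spans. It amounts to reversing and exchanging the two words.
This transposes $\mu$, and changes neither $\gamma_\mu$ nor $\kappa$.

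Let $a$ attain the maximum that defines $\kappa$, and put
\[
\lambda_0(x,y)=\gamma(x+y)/2,\qquad \lambda_1(x,y)=\kappa(x-y)+\gamma_\mu y.
\]
Both functions are at least $\Gamma$ on the nonnegative quadrant. For
$\lambda_0$ this is~\eqref{gammabound}. For $\lambda_1$ it follows from the
definition of $\kappa$ when $x>y$, and from $\lambda_1\ge\lambda_0$ when
$x\le y$. Equality with $\Gamma$ holds at $(1,1)$ and at $(1+a,a)$,
respectively.

We first bound the part of a path that approaches the diagonal. The blocks
must now shrink with the span. A \emph{$B$-chain} is a sequence of lattice
points $P=u_0\le\dots\le u_m\le P'$, with $m\ge0$, together with \emph{scales}
$\sigma_1,\dots,\sigma_m\in\{1,2,4,\dots\}$ not exceeding $n$, such that
\[
|u_i-u_{i-1}|\le2\sigma_i,\qquad \Span(u_{i-1})\ge3\sigma_i,
\]
and no scale occurs more than $B$ times.

\begin{lem}\label{chain}
Let $\lambda\in\{\lambda_0,\lambda_1\}$. The maximum of
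$\sum_iT(u_{i-1},u_i)-\lambda(u_m-P)$ over all $B$-chains has expectation at
most $C_B\sqrt n$.
\end{lem}
\begin{proof}
The function $\Phi=\lambda-\Gamma$ is nonnegative, convex and homogeneous.
Moreover $\Phi(1,\theta)$ has a zero, and tends to infinity with $\theta$. So
the set $\{\theta\ge0:\Phi(1,\theta)\le n^{-1/2}\}$ is an interval
$[\theta_0-\omega,\theta_0+\omega]$ with $\omega>0$. Put
$\nu(x,y)=(y-\theta_0x)/\omega$. For $z=(x,y)$ we have
\begin{align}
|\nu(z)|\le x&\ \Longrightarrow\ z\ge0\ \text{ and }\ \Phi(z)\le x/\sqrt n,\label{inside}\\
z\ge0&\ \Longrightarrow\ \Phi(z)\ge(|\nu(z)|-x)/(2\sqrt n).\label{outside}
\end{align}
The first statement restates the definition. For the second, note that
$\Phi(1,\cdot)$ vanishes somewhere in the interval and equals $n^{-1/2}$ at
each nonzero endpoint. By convexity, it grows at rate at least
$n^{-1/2}/(2\omega)$ beyond such an endpoint. This gives~\eqref{outside} for
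$x>0$, and the case $x=0$ follows by continuity.

We give a point $u$ new coordinates, namely its first coordinate and
$\nu(u-P)$. Consider a step from $u$ to $v$ of scale $\sigma$. Choose real
points $\hat u,\hat v$ whose new coordinates are multiples of $\sigma$, so
that each of $u-\hat u$ and $\hat v-v$ has first coordinate in
$[\sigma,2\sigma]$ and has $|\nu|\le\sigma$. By~\eqref{inside}, these two
vectors are nonnegative and have $\Phi\le2\sigma/\sqrt n$. The first
coordinate of $\hat v-\hat u$ is at most $6\sigma$, so~\eqref{outside} gives
\[
\Phi(\hat v-\hat u)\ge\bigl(|\nu(v-u)|-8\sigma\bigr)/(2\sqrt n).
\]

The second coordinate of $u$ exceeds the first coordinate of $v$ by at least
$\sigma$. Choose a multiple $h$ of $\sigma$ between them. Keep the symbols of
$X$ before position $h$ and those of $Y$ from position $h$ on, and replace all
others by fresh uniform symbols. This produces independent uniform words and
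leaves $T(u,v)$ unchanged.

Call $\pi=(\sigma,h,\hat u,\hat v)$ the \emph{label} of the step. Let
$\xi_\pi$ be the variable $\xi(\lfloor\hat u\rfloor,\lceil\hat v\rceil)$ of
Lemma~\ref{maximal} for the words just constructed; the rounding is in the
original coordinates. By Lemma~\ref{rate} and~\eqref{gammabound},
\begin{align}
T(u,v)&\le\Gamma(\hat v-\hat u)-\Gamma(u-\hat u)-\Gamma(\hat v-v)+C\sqrt\sigma+\xi_\pi\notag\\
&\le\lambda(v-u)-\frac{|\nu(v-u)|}{2\sqrt n}+C\sqrt\sigma+\xi_\pi,\label{step}
\end{align}
where we used $\sigma/\sqrt n\le\sqrt\sigma$. Also
$\E[e^{\xi_\pi/(2\sqrt\sigma)}]\le256e^3$ by Lemma~\ref{maximal}.

A label of scale $\sigma$ is specified by five integers: $h/\sigma$ and the
new coordinates of $\hat u$ and $\hat v$ divided by $\sigma$. Let $R_\pi$ be
the largest of $n/\sigma$ and the absolute values of these integers. At most
$(2R+1)^5$ labels of scale $\sigma$ have $R_\pi\le R$, so the sum of
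$R_\pi^{-7}$ over the labels of this scale is at most $C(\sigma/n)^2$. Summing
over the scales, we find that
\[
U\eqdef1+\sum_\pi R_\pi^{-7}e^{\xi_\pi/(2\sqrt\sigma)}
\]
has expectation at most $C$. Every label satisfies
$\xi_\pi\le2\sqrt\sigma(\log U+7\log R_\pi)$.

Given a $B$-chain, put $\tau=2+\frac1n\sum_i|\nu(u_i-u_{i-1})|$. The label of
its $i$th step has $R_\pi\le C\tau n/\sigma_i$. Since no scale occurs more
than $B$ times, $\sum_i\sqrt{\sigma_i}\,(1+\log(n/\sigma_i))\le CB\sqrt n$.
Summing~\eqref{step} therefore gives
\[
\sum_iT(u_{i-1},u_i)-\lambda(u_m-P)
\le\sqrt n\Bigl(-\frac{\tau-2}{2}+CB(1+\log\tau+\log U)\Bigr).
\]
The right side is at most $C_B\sqrt n(1+\log U)$ for every $\tau\ge2$, and
$\E[\log U]\le C$.
\end{proof}

Next we show that an optimal path cannot stay near the diagonal for long
without coming very close to it. Let $r=\lceil\sqrt n\rceil$, and call a point
\emph{low} if its span has absolute value at most $3r$.

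\begin{lem}\label{linger}
For large $n$ there is an event $\mathcal E$, of probability at least $1-1/n$,
on which the following holds. If $u\le v$ lie in $[0,2n]^2$, and some optimal
path from $u$ to $v$ has no low vertices except possibly its ends, then
\[
|v-u|\le C\bigl(|\Span(u)|+|\Span(v)|+r\bigr).
\]
\end{lem}
\begin{proof}
Let $\delta=(\gamma_\mu-\gamma)/10$. Let $\mathcal E$ be the event that,
within $[0,2n]^2$,
\begin{itemize}
\item $T(u',v')\le(\gamma/2+\delta)|v'-u'|$ for all separated rectangles with
$|v'-u'|\in\{r,r+1\}$;
\item $T\bigl((x,x),(x+r,x+r)\bigr)\ge(\gamma_\mu-\delta)r$ for all $x$.
\end{itemize}
By Lemma~\ref{conc}, \eqref{gammabound} and the definition of $\gamma_\mu$,
each of these polynomially many inequalities fails with probability at most
$e^{-cr}$. So $\Pr[\mathcal E]\ge1-1/n$.

Remove the first step of the path. Cut the rest into pieces whose ends are at
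distance $r$ or $r+1$, and a remainder whose ends are at distance less than
$r$. No piece starts at a low vertex, so the rectangle of each piece is
separated. On $\mathcal E$ we obtain
\[
T(u,v)\le(\gamma/2+\delta)|v-u|+r+1 .
\]
On the other hand, let $d=\bigl(|v-u|-|\Span(u)|-|\Span(v)|\bigr)/2$. If
$d>0$, the rectangle from $u$ to $v$ contains a diagonal segment from some
$(x,x)$ to $(x+d,x+d)$. Hence $T(u,v)\ge(\gamma_\mu-\delta)(d-r)$, which is
trivial for $d\le0$. Since $(\gamma_\mu-\delta)/2>\gamma/2+\delta$, comparing
the two bounds proves the lemma.
\end{proof}

\begin{lem}\label{diagonal}
Let $g(m)=\E[T(0,(m,m))]$. Then
$\gamma_\mu m-C\sqrt m\le g(m)\le\gamma_\mu m$ for all $m\ge0$, and
\[
\E\Bigl[\max_{0\le x\le x'\le n}
\Bigl(T\bigl((x,x),(x',x')\bigr)-\gamma_\mu(x'-x)\Bigr)\Bigr]\le C\sqrt n .
\]
\end{lem}
\begin{proof}
On $\mathcal E$, consecutive low vertices of an optimal path from $0$ to
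$(2n,2n)$ are within distance $Cr$ of each other. So the path passes within
distance $Cr$ of $(n,n)$, and therefore $g(2n)\le2g(n)+C\sqrt n$. After
enlarging $C$, this holds for all $n\ge1$. Iterating it gives the lower bound
on $g$. The upper bound follows from superadditivity.

Now repeat the proof of Lemma~\ref{maximal} for $F=T(0,(n,n))$, conditioning
on the pairs $(X[i],Y[i])$ with $x\le i<x'$. These pairs are independent, and
only two averaging operators are needed. We find that
\[
\xi=\max_{0\le x\le x'\le n}\Bigl(g(x)+T\bigl((x,x),(x',x')\bigr)+g(n-x')\Bigr)-g(n)
\]
satisfies $\E[e^{\theta\xi}]\le16e^{2\theta^2n}$ for $0\le\theta\le1/2$.
Taking $\theta=1/(2\sqrt n)$ gives $\E[\xi]\le C\sqrt n$, and the bounds on
$g$ finish the proof.
\end{proof}

\paragraph{Upper bound on the mean.}
Suppose that $\mathcal E$ holds, and take an optimal path from $P$ to $P'$.
Let $u$ be its first low vertex, or $P'$ if it has none. A step changes the
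span by at most $1$, so all vertices before $u$ have span greater than $3r$.

We cut the path from $u_0=P$ to $u$ into a chain. If $u_{i-1}\ne u$, let
$\sigma_i$ be the largest power of two with $3\sigma_i\le\Span(u_{i-1})$. Let
$u_i$ be the first later vertex at distance at least $\sigma_i$ from
$u_{i-1}$, or $u$ if that comes earlier. Then $|u_i-u_{i-1}|\le2\sigma_i$ and
$3r<\Span(u_{i-1})<6\sigma_i$. Subpaths of an optimal path are optimal. So, by
Lemma~\ref{linger}, the starting points of any two steps of scale $\sigma$ are
within distance $C\sigma$. Each such step, unless it is the last of the chain,
covers distance at least $\sigma$. Hence we have a $B$-chain with $B$
depending only on $\mu$, and $T(P,u)=\sum_iT(u_{i-1},u_i)$.

Let $\Xi$ be the sum of four nonnegative maxima: those of Lemma~\ref{chain}
for $\lambda_0$ and $\lambda_1$, that of Lemma~\ref{chain} for $\lambda_1$ and
the reflected words, and that of Lemma~\ref{diagonal}. Then
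$\E[\Xi]\le C\sqrt n$.

If the path has no low vertex, then
$T(P,P')\le\lambda_0(n,n)+\Xi=\gamma n+\Xi$. Otherwise let $v$ be its last low
vertex. The construction above also cuts the reflection of the path from $v$
to $P'$ into a $B$-chain. Let $x$ and $x'$ be the first coordinates of $u$ and
$v$. These vertices are within distance $3r$ of $(x,x)$ and $(x',x')$, so
\begin{align*}
T(P,P')&=T(P,u)+T(u,v)+T(v,P')\\
&\le\lambda_1(x,x-s)+\gamma_\mu(x'-x)+\lambda_1(n+s-x',n-x')+\Xi+Cr\\
&=\gamma_\mu\ell+2\kappa s+\Xi+Cr.
\end{align*}
The complement of $\mathcal E$ contributes at most $1$ to the expectation.
Hence $\E[T(P,P')]\le\Psi+C\sqrt n$.

\paragraph{Lower bound on the mean.}
If $\Psi=\gamma n$, then $\gamma_\mu\ell\le\gamma n$, and so
$s\ge(1-\gamma/\gamma_\mu)n$. A partition into boundedly many intervals of
length at most $s$, as in Section~\ref{seclower}, gives
$\E[T(P,P')]\ge\gamma n-C\sqrt n$.

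Suppose instead that $\Psi>\gamma n$. By~\eqref{gammabound},
$2\kappa\le\gamma-2(\gamma_\mu-\gamma)a$. Therefore
\[
0<\gamma_\mu\ell+2\kappa s-\gamma n\le(\gamma_\mu-\gamma)(\ell-2as),
\]
and $2as<\ell$. Consider the broken line from $P$ to the diagonal point
$D=P+s(1+a,a)$, then along the diagonal to the reflection $D'$ of $D$, and
then to $P'$. Note that $D'-D=(\ell-2as,\ell-2as)$.

Let $\zeta=1-1/(2+2a)$, and let $q_i$ be the point of span $s\zeta^i$ on the
segment $PD$. The first coordinate of $q_{i+1}-q_i$ is $s\zeta^i/2$. So the
rectangle from $\lfloor q_i\rfloor$ to $\lfloor q_{i+1}\rfloor$ is separated.
By Lemma~\ref{rate}, as long as $s\zeta^i\ge1$, its expected LCS length is at
least $\Gamma(q_{i+1}-q_i)-C\sqrt{s\zeta^i}$. The errors form a geometric
series, and the rest of the segment has bounded length. Thus
\[
\E\bigl[T(P,\lfloor D\rfloor)\bigr]\ge s\,\Gamma(1+a,a)-C\sqrt n .
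\]
By reflection, the same bound holds for $\E[T(\lceil D'\rceil,P')]$. Using
Lemma~\ref{diagonal} between $\lfloor D\rfloor$ and $\lceil D'\rceil$, we
obtain
\[
\E[T(P,P')]\ge2s\,\Gamma(1+a,a)+\gamma_\mu(\ell-2as)-C\sqrt n=\Psi-C\sqrt n .
\]
This completes the proof.\qed

\end{document}
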